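# Counterfactual Learning with Bounded Memory: The Price of Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterfactual learning from logged user feedback commonly normalizes importance weights over the whole log. We ask how often a learner with $S$ bits of memory must re-read the log to reach an $\varepsilon$-stationary point of this reweighted objective that is no worse than the initial system. For all $S$ between a polynomial in $1/\varepsilon$ and about $\varepsilon^3$ times the length of the log, the answer is $\Theta(1+1/(\varepsilon\log S))$ passes. Without reweighting, one pass suffices. The lower bound is unconditional and holds for Gibbs models under deterministic logging. We also determine the cost for learners that have unlimited memory and random access but use the model only through values and gradients.

## 1 Introduction

A deployed translation system can record its outputs together with user ratings, and a new system can be trained offline on this log (Lawrence et al., 2017b). The plain propensity-weighted objective rewards raising the probability of every logged output, including the bad ones. The usual remedy is to normalize the weights over the log (Swaminathan and Joachims, 2015). Lawrence et al. (2017a) show that the global maxima of the reweighted objective are degenerate too, and observe that gradient ascent can be stopped before it reaches them. They also point out that normalizing over the full log is a memory bottleneck.

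Later work has looked for ways around this bottleneck. Joachims et al. (2018) search over a family of unnormalized objectives with shifted rewards. Lawrence and Riezler (2018) reuse an old normalizer and choose its refresh rate by experiment. Stochastic methods for compositional and log-sum-exp objectives avoid full passes (Wang et al., 2017; Qi et al., 2023; Gladin et al., 2025), but they either change the objective or have guarantees that deteriorate with the range of the weights. For sentence probabilities this range is enormous. Full-batch gradient ascent is unaffected by the range and takes $O(\varepsilon^{-2})$ passes. For comparison, an ordinary smooth average of $n\ge\varepsilon^{-4}$ terms needs only $O(n)$ gradient evaluations (Fang et al., 2018).

The closest theoretical work is that of Carmon et al. (2021) on minimizing the maximum of $n$ convex functions. They reuse softmax sampling weights inside a small ball, and they prove an oracle lower bound by hiding the links of a chain among the $n$ functions. Their bounds match in the leading term up to polylogarithmic factors. We borrow both ideas. However, oracle bounds, including those for stationary points (Carmon et al., 2020), do not constrain a learner that inspects the data and summarizes them freely. Such learners are usually handled by communication complexity, which has been applied to graph streams (Feigenbaum et al., 2009) and to discrete local search (Babichenko et al., 2019).

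This paper determines how many passes reweighting requires as a function of the available memory, with no assumption on the range of the weights. The upper and lower bounds agree up to constants, including the logarithm. The main step is the construction of a log for a Gibbs model in which every acceptable stationary point reveals the end of a long chain of pointers.

## 2 Counterfactual Learning with Bounded Resources

We use the setting of Lawrence et al. (2017a). A log consists of $n$ tuples $(x_t,y_t,\delta_t,\mu_t)$, each with an input, an output, a reward $\delta_t\in[0,1]$, and a propensity $\mu_t\in(0,1]$. Under deterministic logging, $\mu_t=1$. For a policy $\pi_w$ with $w\in\mathbb R^d$, put
$$\rho_t(w)=\frac{\pi_w(y_t|x_t)}{\mu_t},\qquad \ell_t=\log\rho_t,\qquad \bar\rho_t=\frac{\rho_t}{\sum_u\rho_u}.$$
Deterministic propensity matching (DPM) maximizes $\frac1n\sum_t\delta_t\pi_w(y_t|x_t)$. The reweighted objectives DPM+R and IPS+R, for deterministic and stochastic logging respectively, are both given by
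$$V=\sum_t\bar\rho_t\delta_t,\qquad \nabla V=\sum_t\bar\rho_t\delta_t\nabla\ell_t-V\sum_t\bar\rho_t\nabla\ell_t. \tag{1}$$

We call a log *regular* if every $\ell_t$ is twice continuously differentiable with $\|\nabla\ell_t\|\le1$ and $\|\nabla^2\ell_t\|\le1$, in Euclidean and operator norm. For the Gibbs model $\pi_w(y|x)\propto e^{\alpha w^\top\phi(x,y)}$, this holds whenever $\alpha\|\phi(x_t,y)-\phi(x_t,y_t)\|\le1$ for all $t$ and $y$. Along any unit direction,
$$V''=\sum_t\bar\rho_t(\delta_t-V)\Big[\ell_t''+\Big(\ell_t'-\sum_u\bar\rho_u\ell_u'\Big)^2\Big],$$
so $\|\nabla^2V\|\le2$ for every regular log.

The initial system is $w=0$. We ask a learner only for what gradient ascent guarantees.

**Definition 1.** A point $w$ is an *$\varepsilon$-solution* if $V(w)\ge V(0)$ and $\|\nabla V(w)\|\le\varepsilon$.

Learners may be randomized and must succeed with probability at least $3/4$. We consider two kinds.

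- A *streaming learner* reads the log $p\ge1$ times in its given order and keeps at most $S$ bits between tuples. It knows $n$, $\varepsilon$ and the policy class, sees each tuple in full, and has unlimited computation. We write $b$ for the number of bits in a tuple.
- A *black-box learner* has unlimited memory and knows all rewards. It obtains further information by adaptive queries $(t,w)$, each of which returns $\ell_t(w)$ and $\nabla\ell_t(w)$. A query corresponds to one forward and backward computation of a neural model.

Logarithms are natural, $c>0$ is a sufficiently small absolute constant, and $0<\varepsilon\le c$ throughout. Table 1 summarizes the results.

**Table 1:** Cost of an $\varepsilon$-solution, in the ranges of Theorem 1.

| Objective | Passes with $S$ bits | Black-box queries |
|---|---|---|
| DPM | $1$ | $\mathrm{poly}(1/\varepsilon)$ |
| DPM+R, IPS+R, by full-batch ascent | $O(\varepsilon^{-2})$ | $O(n\varepsilon^{-2})$ |
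| DPM+R, IPS+R, optimal | $\Theta\big(1+\frac1{\varepsilon\log S}\big)$ | $\Theta\big(\frac n{\varepsilon\log n}\big)$ |

## 3 The Cost of Reweighting in Counterfactual Learning

**Theorem 1.** *Consider the worst-case cost of finding an $\varepsilon$-solution on regular logs of length $n$.*

*(a) Let $\varepsilon^{-12}\le S\le c\varepsilon^3n$ and $\log n\le S^{1/3}$. Over logs with $b,d\le S^{1/3}$, the optimal number of passes of a streaming learner is $\Theta(1+1/(\varepsilon\log S))$.*

*(b) Let $\varepsilon^{-5}\le n\le e^{c/\varepsilon}$. The optimal number of queries of a black-box learner is $\Theta(n/(\varepsilon\log n))$.*

*The upper bounds hold under both kinds of logging. The lower bounds hold already under deterministic logging, and in (a) already for Gibbs models.*

We begin with the upper bounds. Since $V\in[0,1]$, an ascent path on which the gradient stays above $\varepsilon$ has length $O(1/\varepsilon)$. A sample drawn according to the weights at one point remains usable within distance $R$, provided its size grows exponentially in $R$.

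**Theorem 2.** *For every $R\ge1$ and every regular log, an $\varepsilon$-solution can be found in $\lceil11/(\varepsilon R)\rceil$ rounds of two passes each. The learner stores $O(Re^{4R}\varepsilon^{-3}\log\frac1\varepsilon)$ tuples and $O(d\log\frac d\varepsilon+\log n)$ further bits. In total it evaluates $O(e^{4R}\varepsilon^{-4}\log\frac1\varepsilon)$ gradients of single tuples.*

*Proof.* Put $\eta=\varepsilon/16$ and $H=\lceil12R/\varepsilon\rceil$, and let $M$ be a batch size to be fixed below. A round starts at the current point $a$. Its first pass finds a tuple of largest weight $\rho_{\max}=\max_t\rho_t(a)$. Its second pass uses reservoir sampling to draw $HM$ independent tuples from
$$q_t=\frac{\kappa_t}{\sum_u\kappa_u},\qquad \kappa_t=\Big\lceil\frac{n\rho_t(a)}{\rho_{\max}}\Big\rceil\in\{1,\dots,n\}.$$

The round then performs $H$ iterations, each on its own batch of $M$ tuples. An iteration at $w$ computes an estimate $\hat\nabla$ by applying (1) to the batch, with weights proportional to $\rho_t(w)/\kappa_t$. If $\|\hat\nabla\|\le3\varepsilon/4$, the learner returns $w$. Otherwise it moves to the point of the lattice $\frac{\eta}{2\sqrt d}\mathbb Z^d$ nearest to $w+\eta\hat\nabla/\|\hat\nabla\|$. It halts after at most $129/\varepsilon^2$ iterations in any case.

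The rounding error is at most $\eta/4$, so each step $\Delta$ has length at most $5\eta/4<\varepsilon/12$. All estimates of a round are therefore taken within distance $R$ of $a$. Since $\sum_u\kappa_u\le2n\sum_u\rho_u(a)/\rho_{\max}$, we have $q_t\ge\bar\rho_t(a)/2$. Regularity gives $\bar\rho_t(w)\le e^{2R}\bar\rho_t(a)$. Hence
$$\omega_t:=\bar\rho_t(w)/q_t\le2e^{2R}.$$

Given $a$ and the earlier batches, the batch averages of $\omega$, $\omega\delta$, $\omega\nabla\ell$ and $\omega\delta\nabla\ell$ are unbiased for $1$, $V$, $\sum_t\bar\rho_t\nabla\ell_t$ and $\sum_t\bar\rho_t\delta_t\nabla\ell_t$. By Pinelis (1994), an average of $M$ independent centered vectors of Euclidean norm at most $D$ has norm at least $\zeta$ with probability at most $2e^{-M\zeta^2/(2D^2)}$. Take $D=4e^{2R}$ and $\zeta=\varepsilon/24$. For a suitable $M=O(e^{4R}\varepsilon^{-2}\log\frac1\varepsilon)$, with probability at least $3/4$ all four averages are within $\zeta$ of their means in every iteration. We work on this event.

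Dividing any of the last three averages by the first gives a quantity of norm at most $1$. This quantity is within $\zeta$ of the undivided average, and so within $2\zeta$ of the corresponding mean. Thus $\|\hat\nabla-\nabla V\|\le6\zeta=\varepsilon/4$. A returned point therefore has gradient norm at most $\varepsilon$, and every step satisfies
$$V(w+\Delta)-V(w)\ge\frac{3\eta}4\cdot\frac{3\varepsilon}4-\frac\varepsilon4\cdot\frac{5\eta}4-\Big(\frac{5\eta}4\Big)^2\ge\frac{\varepsilon^2}{128}.$$
The learner thus returns an $\varepsilon$-solution within $129/\varepsilon^2$ iterations, which take at most $\lceil11/(\varepsilon R)\rceil$ rounds. All iterates are lattice points of norm at most $11/\varepsilon$, and the sampler needs one counter bounded by $n^2$. This gives the memory bound. ∎

For DPM, the summands $\delta_t\pi_w(y_t|x_t)$ lie in $[0,1]$, with gradients of norm at most $1$ and Hessians of norm at most $2$. The same iteration then works with uniform batches, which do not depend on $w$. All $O(\varepsilon^{-4}\log\frac1\varepsilon)$ tuples can be drawn in a single pass.

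Under reweighting, a tuple that is negligible at one point can dominate the normalizer a short distance away. We use zero-reward tuples of this kind as constraints. For functions $h_1,\dots,h_k$, called *arguments*, define the *guard*
$$G[h_1,\dots,h_k]=\Big(1+\sum_ie^{-h_i}\Big)^{-1}.$$
A guard is close to $1$ when all its arguments are large, and it is always at most $e^{\min_ih_i}$.

**Definition 2.** Let $N,T\ge1$ be integers, and let $L\ge1$ satisfy
$$e^L\ge2\cdot10^4\,LNT^2. \tag{2}$$
Given maps $f_1,\dots,f_T:[N]\to[N]$, define the path $u_0=1$, $u_j=f_j(u_{j-1})$. The parameter $\theta=(s,X_1,\dots,X_T)$ consists of a scalar $s$ and $T$ vector blocks. Put $\Lambda=10LT$ and $s_j=s-10L(j-1)$. For $j\in[T]$ and $v\in[N]$, let $Y_{j,v}$ and $F_{j,v}$ be smooth functions of $X_j$ with the following properties.

1. $F_{j,v}\le Y_{j,v}$ everywhere, and both lie in $[-3,0]$ at $X_j=0$.
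2. There is a vector $D_j$ in block $j$, with $\|D_j\|\le\sqrt2$, along which the derivative of $Y_{j,u_j}$ always lies in $[1,3]$, that of every other $Y_{j,v}$ in $[-3,0]$, and that of every $F_{j,v}$ in $[-3,3]$.

Set $Y_{0,1}=5L$ and $Y_{0,u}=0$ for $u\ne1$. Let $P$ be the sum of the $3NT$ guards
$$\begin{aligned}
A_{j,v}&=G\big[\,Y_{j,v}-L,\ \ (3L-Y_{j-1,u})_{u\in f_j^{-1}(v)}\,\big],\\
B_{j,u}&=G\big[\,Y_{j-1,u}-3L,\ \ 5L-Y_{j,f_j(u)},\ \ s_j-4L-Y_{j,f_j(u)}\,\big],\\
C_{j,v}&=G\big[\,-F_{j,v}-L,\ \ -F_{j,v}-2L-3s_j\,\big].
\end{aligned}$$
The *chain objective* is
$$V(\theta)=\frac{g}{g+\frac14+P},\qquad g=G[s/\Lambda]. \tag{3}$$

This is the reweighted value of a log with one tuple of reward $1$ and weight $g$, and with zero-reward tuples of total weight $\frac14+P$. The coordinate $s$ acts as a clock, and advancing it raises $g$. A large $Y_{j,v}$ means that node $v$ of layer $j$ is switched on. The guards $A$ allow this only if a predecessor is on. The guards $B$ force the next node of the path to switch on as the clock advances. The guards $C$ prevent later layers from being pushed far down in advance.

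For the black-box bound we need a variant. Fix a smooth function $\psi$ with $0\le\psi'\le1$ that is the identity on $[0,\infty)$ and constant on $(-\infty,-1]$. The *truncation* of a guard is
$$\tilde G=\exp\big(\psi(L+\log G)-L\big).$$
It equals $G$ where $G\ge e^{-L}$, and it satisfies $G\le\tilde G\le e^{-L}$ elsewhere.

**Lemma 1.** *If $V(\theta)\ge V(0)$ and $\|\nabla V(\theta)\|\le1/(600LT)$, then $Y_{T,u_T}>4L$ and $Y_{T,v}<2L$ for all $v\ne u_T$. This remains true if any guards are truncated. If $N=1$, the guards $A$ may also be omitted.*

*Proof.* At $\theta=0$ every guard is at most $e^{3-L}$, so $P(0)<1/8$ by (2). The assumption $V(\theta)\ge V(0)$ then gives
$$\frac43<\frac V{1-V}=\frac g{\frac14+P}<4.$$
Hence $V(1-V)\ge4/25$ and, since $g<1$, also $P<1/2$. Each guard has at most $e^L$ arguments, so it would be at least $1/2$ if all of them were at least $L$. Therefore every guard has an argument below $L$. This has three consequences.

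(i) *If $v\ne u_j$, then $Y_{j,v}<2L$.* This holds for $j=0$. For $j\ge1$, no preimage of $v$ equals $u_{j-1}$. By induction, all arguments of $A_{j,v}$ other than the first exceed $L$. So the first is below $L$.

(ii) *If $j=0$ or $s_j\ge10L$, then $Y_{j,u_j}>4L$.* This holds for $j=0$. For $j\ge1$, the first argument of $B_{j,u_{j-1}}$ exceeds $L$ by induction, and the third exceeds the second by at least $L$. So the second is below $L$.

(iii) *If $s_j\le0$, then $B_{j,u}\le e^{-L}$ for all $u$.* Whichever argument of $C_{j,v}$ is below $L$, we obtain $Y_{j,v}\ge F_{j,v}>-3L$ for every $v$. So the third argument of $B_{j,u}$ is below $-L$.

If $s\ge\Lambda$, then $s_T\ge10L$, and the claim follows from (i) and (ii). Suppose that $s<\Lambda$. We show that the gradient is then too large.

If $s\ge0$, let $J$ be the layer with $0\le s_J<10L$, and let $\partial$ denote the derivative in the direction that raises $s$ at rate $1$ and moves $X_J$ along $D_J$. If $s<0$, let the direction raise only $s$. In both cases its norm is at most $\sqrt3$, and every argument of every guard in $P$ has derivative at most $4$. For any guard,
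$$\partial G=\sum_i\lambda_i\,\partial h_i,\qquad \lambda_i=G^2e^{-h_i}\le\min\Big\{G,\ e^{-h_i},\ \min_ke^{h_k-h_i}\Big\}.$$
We check that $\lambda_i\le e^{-L}$ whenever $\partial h_i>0$.

- *Guards $A$.* Two kinds of argument can increase. One is the first argument of $A_{J,u_J}$. This guard is at most $e^{-L}$, because its argument $3L-Y_{J-1,u_{J-1}}$ is below $-L$ by (ii). The other kind is $3L-Y_{J,u}$ with $u\ne u_J$, which exceeds $L$ by (i).
- *Guards $B$.* If $u\ne u_{j-1}$ or $s_j\le0$, then $B_{j,u}\le e^{-L}$ by (i) or (iii). Otherwise $u=u_{j-1}$ and $j\le J$. For $j=J$ no argument increases, because $\partial Y_{J,u_J}\ge1$. For $j<J$ only the third argument moves, and it exceeds the second by at least $L$.
- *Guards $C$.* The second argument never increases. The first moves only if $j=J$, and then it exceeds the second by $L+3s_J\ge L$.

Truncation replaces $\lambda_i$ by $\tilde G\,\psi'(L+\log G)\,Ge^{-h_i}$. This equals $\lambda_i$ if $G\ge e^{-L}$ and is at most $e^{-L}$ otherwise, so the check is unaffected. The bounds at the start of the proof are preserved as well, since $G\le\tilde G\le\max(G,e^{-L})$. The guards $A$ were needed only for (i), which is vacuous if $N=1$.

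There are at most $7NT$ arguments in total, so $\partial P\le28NTe^{-L}$. Using $s<\Lambda$ and (2),
$$\partial\log\frac V{1-V}=\frac{1-g}\Lambda-\frac{\partial P}{\frac14+P}\ge\frac1{(1+e)\Lambda}-112NTe^{-L}\ge\frac1{5\Lambda}.$$
Thus $\|\nabla V\|\ge4/(125\sqrt3\,\Lambda)>1/(600LT)$, a contradiction. ∎

Every solution therefore identifies $u_T$. We combine this with the following bound, which sharpens results of Nisan and Wigderson (1991) and Yehudayoff (2020).

**Pointer chasing** (Mao et al., 2024, Theorem 1.2). *Alice and Bob hold independent uniformly random maps $f,f':[N]\to[N]$. Let $f_j=f$ for odd $j$ and $f_j=f'$ for even $j$. Suppose a deterministic protocol with $T-1$ messages, the first sent by Alice, computes the parity of $u_T$ with probability at least $2/3$. Then it uses at least $c_0N/T$ bits, where $c_0\in(0,1)$ is an absolute constant.*

**Theorem 3.** *If $1\le S\le c\varepsilon^3n$, every streaming learner needs $\Omega\big(1/(\varepsilon\log(S/\varepsilon))\big)$ passes. This holds for regular deterministic logs and a fixed Gibbs model, with binary rewards, $d=O(1/\varepsilon)$ and $b=O(\log^2(S/\varepsilon))$.*

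*Proof.* Let $N=2\lceil S/(c_0\varepsilon^2)\rceil$. Choose $L=\Theta(\log(S/\varepsilon))$ such that $e^L$ is an integer and $e^L\ge2\cdot10^4LN/\varepsilon^2$. Put $T=\lfloor1/(2400\varepsilon L)\rfloor$, so that (2) holds. If $T\le2$, the claim follows from $p\ge1$. Assume $T\ge3$.

We first choose the functions in Definition 2. For $m=\lceil16\log N\rceil$ there are unit vectors $e_1,\dots,e_N\in\mathbb R^m$ with $|e_u^\top e_v|\le1/2$ for $u\ne v$. Indeed, independent uniform vectors in $\{\pm1/\sqrt m\}^m$ fail this with probability at most $N(N-1)e^{-m/8}<1$, by Hoeffding's inequality. Write $X_j=(\xi_j,z_j)\in\mathbb R^m\times\mathbb R$ and set
$$Y_{j,v}=F_{j,v}=2e_v^\top\xi_j-z_j,\qquad D_j=(e_{u_j},1).$$
The derivative of $Y_{j,v}$ along $D_j$ is $1$ for $v=u_j$ and lies in $[-2,0]$ otherwise. Both properties in Definition 2 hold, and $d=1+T(m+1)=O(1/\varepsilon)$.

Next we realize (3) exactly by a Gibbs model with $\alpha=1/4$ and $\theta=\alpha w$. Every argument, including that of $g$, has the form $a^\top\theta+kL$ with $\|a\|<4$ and an integer $|k|\le30T$. Let $Q=e^{30TL}$. To each guard, and to $g$, assign an input whose outputs are:

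- $Q$ outputs with feature vector $0$, one of which is logged;
- for each argument $a^\top\theta+kL$, a further $Qe^{-kL}$ outputs with feature vector $-a$.

These numbers are integers, and the logged output has probability exactly $G/Q$. Fill the log with $r=n-3NT-1$ further inputs, each having $4rQ$ outputs with feature vector $0$. We have $r\ge1$ because $S\le c\varepsilon^3n$. The logged outputs of these inputs have total weight $1/(4Q)$. Give reward $1$ to the tuple for $g$ and reward $0$ to all others.

The factor $1/Q$ cancels, so the DPM+R objective is (3). The log is regular because $\alpha\|a\|\le1$. An $\varepsilon$-solution satisfies $\|\nabla_\theta V\|\le4\varepsilon\le1/(600LT)$, so Lemma 1 gives $u_T=\arg\max_vY_{T,v}$.

The input for a guard consists of its type, its indices, and, where needed, the value $f_j(u)$ or the list $f_j^{-1}(v)$. With this encoding the feature map does not depend on the maps $f_j$. For uniform $f,f'$, some preimage set has at least $\lceil\log N\rceil$ elements with probability at most $2N/\lceil\log N\rceil!\le1/12$. Outside this event, $b=O(\log^2N)$.

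Finally, order the log so that the guards of the odd layers come first. Alice can generate these, and Bob can generate the rest. They simulate $p$ passes by exchanging the learner's memory $2p-1$ times, after which Bob announces the parity of $\arg\max_vY_{T,v}$. A player whose map has an oversized preimage set sends arbitrary messages. The protocol succeeds with probability at least $\frac34\cdot\frac{11}{12}>\frac23$, and fixing its random choices makes it deterministic.

If $2p\le T-1$, we can pad this protocol to $T-1$ messages of at most $S$ bits each. Pointer chasing then gives $TS\ge c_0N/T$. This contradicts the choice of $N$, since $T<1/\varepsilon$. Hence $p\ge T/2$. ∎

One might hope to avoid these passes by random access to the log. For a model that is available only through values and gradients this does not help, because the learner cannot tell which tuple will dominate next. The proof applies the hiding argument of Carmon et al. (2021) to Lemma 1.

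**Theorem 4.** *If $1/\varepsilon\le n\le e^{c/\varepsilon}$, every black-box learner needs $\Omega(n/(\varepsilon\log n))$ queries on some regular deterministic log.*

*Proof.* Take $N=1$, drop the node index, and omit the guards $A$. Let $e_1,\dots,e_T$ be independent and uniform in $\{\pm1/\sqrt m\}^m$, with $m$ fixed below. Writing $\langle X\rangle=\sqrt{1+\|X\|^2}$, set
$$Y_j=2e_j^\top X_j-\langle X_j\rangle,\qquad F_j=-3\langle X_j\rangle,\qquad D_j=e_j.$$
These satisfy both properties in Definition 2. For every fixed $\theta$, Hoeffding's inequality gives
$$\Pr[Y_j>0]\le e^{-m/8}. \tag{4}$$

Truncate the guards $B_j$. Wherever $Y_{j-1}\le0$ we have $\log B_j\le-3L$, so $\tilde B_j$ locally equals the constant $\gamma=e^{\psi(-1)-L}\le e^{-L}$.

The gradient of $\log G$ has norm at most $\max_i\|\nabla h_i\|$, and its Hessian has norm at most $\max_i\|\nabla^2h_i\|+\max_i\|\nabla h_i\|^2$. These quantities and the first two derivatives of $\psi$ are bounded by absolute constants. Thus the substitution $\theta=\alpha w$, for a small absolute $\alpha\le1$, makes the log regular. Put $L=4\log n$ and $T=\lfloor\alpha/(600\varepsilon L)\rfloor$. Then $1\le T\le n/600$ and (2) holds. By Lemma 1, every $\varepsilon$-solution has $Y_T>0$.

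Reserve $T+2$ known positions of the log for $g$, the guards $C_j$, and one constant tuple. None of these depends on the $e_j$. Place $\tilde B_1,\dots,\tilde B_T$ at uniformly random distinct positions $\tau_1,\dots,\tau_T$ among the rest, and give all remaining tuples the constant weight $\gamma$. Since $n\gamma<1/4$, the reserved constant can be chosen so that the constant weights sum to $1/4$. All weights lie in $(0,1)$, so they are logged-output probabilities of a policy with two outputs per input. Only $g$ has reward $1$.

By averaging, it suffices to bound the success probability of a deterministic learner with $K\le nT/32$ queries on this random log. Run it against a modified oracle that keeps a counter $k$, initially $0$. A query to $\tau_{k+1}$ is answered truthfully and increments the counter. A query to $\tau_j$ with $j>k+1$ is answered as if the weight were constantly $\gamma$. All other queries are answered truthfully.

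Call the run *exceptional* if some query point, or the output, has $Y_i>0$ for an index $i$ above the current counter. While the counter is below $i$, the run does not depend on $e_i$. By (4), the run is exceptional with probability at most $(K+1)Te^{-m/8}$, which is at most $1/4$ for a suitable $m=O(\log n)$. An unexceptional run agrees with the run against the true oracle, and it can output an $\varepsilon$-solution only if the counter reaches $T$.

The run up to the moment the counter reaches $k$ does not depend on $\tau_{k+1},\dots,\tau_T$. Given $\tau_1,\dots,\tau_k$ and the vectors $e_j$, the position $\tau_{k+1}$ is uniform on at least $n/2$ places, and the answers do not depend on it until it is hit. It is therefore hit within the next $n/16$ queries with probability at most $1/8$. To reach $T$ within $nT/32$ queries, more than $T/2$ of the increments must be this fast. By Markov's inequality, that has probability at most $1/4$. The learner thus succeeds with probability at most $1/2$. ∎

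*Proof of Theorem 1.* For (a), apply Theorem 2 with $R=(\log S)/20$. Since $Re^{4R}\le S^{1/4}$ and $\varepsilon^{-3}\log\frac1\varepsilon\le S^{1/3}$, it uses $O(S^{11/12})$ bits, which is at most $S$ for small $c$. The lower bound is Theorem 3, because $\log(S/\varepsilon)=\Theta(\log S)$ and its logs satisfy $b,d\le S^{1/3}$.

For (b), take $R=(\log n)/40$. The passes cost $O(n/(\varepsilon\log n))$ queries, and the batches cost $O(n^{1/10}\varepsilon^{-4}\log\frac1\varepsilon)=O(n)$. The lower bound is Theorem 4. ∎

Theorem 1 concerns local solutions. It is much more expensive to decide whether a model can approach the degenerate state of Lawrence et al. (2017a), in which $V$ equals the largest logged reward $\delta_{\max}$.

**Theorem 5.** *For a Gibbs model with $d=3$, two outputs per input and deterministic logging, a streaming algorithm that distinguishes $\sup_wV=\delta_{\max}=1$ from $\sup_wV\le1/2$ needs $pS=\Omega(n)$.*

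*Proof.* Let $N=\lfloor n/2\rfloor-1$, and let Alice and Bob hold sets $I,I'\subseteq[N]$. Deciding with probability $2/3$ whether they intersect takes $\Omega(N)$ bits of communication (Kalyanasundaram and Schnitger, 1992).

Take $\alpha=1$. For $0\le i\le N$, a tuple of type $i$ has feature vector $z_i=(1,i,i^2)/(2N^2)$ for its logged output and $0$ for its other output. Alice logs type $i$ with reward $1$ for each $i\in I\cup\{0\}$. Bob logs type $i$ with reward $0$ for each $i\in\{0,\dots,N\}\setminus I'$. Both pad their half of the log with zero-reward tuples of type $0$.

If $I\cap I'=\emptyset$, every tuple of reward $1$ has a twin of reward $0$, so $V\le1/2$. If $i\in I\cap I'$, choose $w$ with $w^\top z_k=-\lambda(k-i)^2$ for all $k$. As $\lambda\to\infty$, only type $i$ retains weight, and $V\to1$. Simulating the algorithm takes $O(pS)$ bits. ∎

## 4 Experimental Evidence

We ran no experiments. The nearest published evidence is due to Lawrence and Riezler (2018), who vary how often the normalizer is recomputed when training a neural semantic parser on simulated feedback. Table 2 reproduces their mean scores.

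**Table 2:** Answer F1 by refresh schedule, from Table 6 of Lawrence and Riezler (2018).

| No normalizer | Computed once | Once per epoch | Four times per epoch |
|---|---|---|---|
| 63.85 | 63.82 | 64.26 | 64.41 |

A normalizer computed once gave no gain, repeated passes did, and recomputation after every minibatch was reported to be infeasible. Their objective uses token-level rewards and omits the gradient of the normalizer. The numbers therefore illustrate the practical question without testing our bounds.

## 5 Discussion

In the worst case, the bottleneck caused by normalizing over the log cannot be removed. Running averages, searches over reward shifts, and arbitrary summaries of the data are all subject to Theorem 3 when they are used to find an $\varepsilon$-solution from a stream. Memory helps only through its logarithm. The lower bounds also cover the doubly controlled objective of Lawrence et al. (2017b) with an arbitrary reward model, since the zero model gives back $V$.

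Theorem 2 shows how to meet these bounds. The learner resamples the log according to the current weights, normalizes within minibatches, and refreshes the sample after the parameters have traveled a prescribed distance. Its proof needs regularity only in a ball of radius $11/\varepsilon$ around the initial system.

Several cases remain open. We have not optimized the exponents that delimit the ranges in Theorem 1, and we do not determine the cost outside them. The Gibbs construction uses output sets as large as the set of strings of length $O(1/\varepsilon+\log n)$, so it does not cover short lists of candidate translations. It also uses a fixed order of the log. Theorem 4 allows any access order for black-box learners, but we do not know whether random reshuffling helps a memory-bounded learner that sees the tuples in full.
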